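\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{{\rm E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Random matrices with bounded FKG entries]
{Eigenvalues of random matrices with bounded FKG entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B20. Secondary 60E15, 60G60, 82B20.}
\keywords{FKG lattice condition, random matrices, extreme eigenvalues, universality}

\begin{abstract}
Let $A_N=Z+Z'$, where $Z$ is an $N\times N$ array of $[0,1]$-valued random variables satisfying the FKG lattice condition. It is shown that the covariances of the entries control the spectrum of $A_N$, with no assumption on mixing or on higher cumulants. If the covariances are uniformly summable, the centered matrix has expected norm $O(\sqrt{N\log N})$. If they decay like a power of the distance with exponent larger than $2$, every eigenvalue is within $O(N^{1/2-c})$ of the corresponding eigenvalue of the Gaussian matrix with the same mean and covariance. For arrays that need not be stationary, the exponent $2$ is sharp. Both results fail if the entries are only positively associated. For stationary FKG fields with positive mean, the F\"uredi--Koml\'os central limit theorem for the largest eigenvalue follows under summability. Under the power decay, the second largest eigenvalue, divided by $\sqrt N$, converges to the edge of the limiting spectrum.
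\end{abstract}
\maketitle

\section{Introduction}
For a symmetric matrix of order $N$ with bounded independent entries, the position of the spectrum on the scale $\sqrt N$ is determined by the means and variances of the entries; see \cite{BY,BvH}. How much of this survives dependence is well understood for the empirical spectral distribution (\cite{BMP,CHS}). Extreme eigenvalues are more delicate, because a vanishing fraction of the entries can create an outlier. For correlated Gaussian entries there is a detailed theory (\cite{AC,BBvH,BaMuPa}). For other laws, the known results assume much more than decay of covariances. The local laws of \cite{EKS,AEKS} need bounds on cumulants of all orders and a mixing condition, which in its metric form has decay exponent larger than $12$. The bound $N^{1/2+\vep}$ on the norm in \cite{Reker} allows any exponent larger than $2$, but again needs all cumulants. The spectrum is compared with that of a Gaussian matrix in \cite{BvH} for sums of independent matrices, and recently in \cite{BDM} for bounded functions of an i.i.d.\ field with exponentially decaying $L^\infty$ coupling coefficients. Matrix Chernoff bounds such as that of \cite{KKS} need control of the correlations under every conditioning.

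The starting point of this article is the following result of Chakrabarty, Hazra and Podder \cite{CHP}, which extends a theorem of F\"uredi and Koml\'os \cite{FK}. Let $(Z_{ij})$ be a stationary Gaussian field with mean $\theta>0$ and an absolutely summable covariance kernel with non-zero sum. Then the largest eigenvalue of $A_N=(Z_{ij}+Z_{ji})_{i,j\le N}$ satisfies
\begin{equation}\label{eq.CHP}
\lambda_1(A_N)-2N\theta\Rightarrow N(\alpha,\sigma^2)\,,\quad N\to\infty\,,
\end{equation}
for explicit $\alpha$ and $\sigma^2$. The proof rests on a bound for the norm of $A_N-\E A_N$, which is obtained from Gaussian tails and a net argument. Now summability of the covariance is also the finite susceptibility condition under which Newman \cite{New80} proved the central limit theorem for ferromagnetic fields. It is therefore natural to ask whether, for such fields too, covariances control the spectrum. Gaussian tail bounds are no longer available. For instance, they fail in the plus phase of the planar Ising model, whose large deviations are of surface order (\cite{Sch}).

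The aim of this article is to answer this question for bounded entries satisfying the FKG lattice condition. Theorem \ref{t1} bounds the norm of the centered matrix, up to a factor $\sqrt{\log N}$, in terms of covariances only. Theorem \ref{t2} shows that if the covariances decay with any exponent larger than $2$, then all the eigenvalues agree with those of the Gaussian model up to $O(N^{1/2-c})$. Neither result needs stationarity. Theorem \ref{t3} gives the consequences for stationary fields. The conclusions are on a coarser scale than the local laws of \cite{EKS,AEKS}, and the exponent $c$ is smaller than in \cite{BvH,BDM}. The gain is that only the two-point function has to be estimated.

That higher correlations of an FKG measure are bounded by sums of covariances is an idea going back to Lebowitz \cite{Leb} and Newman \cite{New80,New83}. Such bounds use only positive association, and association is not enough here (Remark \ref{r.assoc}). The additional ingredient is Lemma \ref{l1}: under the lattice condition, the change in a conditional covariance is bounded by the change in \emph{either one} of the two conditional means. This forces the quadratic variation of the natural matrix martingale to concentrate. It is combined with the matrix martingale method of \cite{Tropp}, in a self-normalized form as in \cite{HRMS}, and with Lindeberg's method (\cite{Chat}) applied to blocks as in \cite{BMP}.

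\medskip\noindent
{\bf Outline:} Section \ref{sec:setup} contains the model, the three theorems, and examples showing the role of the assumptions. The proofs are in Section \ref{sec:proof}.

\section{The set-up}\label{sec:setup}
Let $\Lambda=\{1,\ldots,N\}^2$. Its elements are called sites, and $|a-b|$ is the $\ell^1$ distance between sites $a$ and $b$. Let $Z=(Z_a:a\in\Lambda)$ be a random array, viewed as an $N\times N$ matrix with transpose $Z'$. Define
\[
A_N=Z+Z'\,,\qquad W_N=A_N-\E A_N\,,\qquad R_{ab}=\Cov(Z_a,Z_b)\,.
\]
Let $G_N=\xi+\xi'$, where $(\xi_a:a\in\Lambda)$ is centered Gaussian with covariances $R_{ab}$. The eigenvalues of a symmetric matrix are written $\lambda_1\ge\dots\ge\lambda_N$. The operator norm is $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_2$, and $\one$ is the vector of ones. The following is assumed throughout.

\medskip
\noindent\textbf{Assumption.} The entries of $Z$ take values in $[0,1]$. With respect to some product of finite measures, $Z$ has a density $p$ satisfying the \emph{FKG lattice condition}
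\begin{equation}\label{eq.FKG}
p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)\,,\quad x,y\in[0,1]^\Lambda\,,
\end{equation}
where the maximum and minimum are taken coordinatewise.

\medskip
Condition \eqref{eq.FKG} is also known as MTP$_2$. It implies that $Z$ is \emph{associated}, meaning that bounded increasing functions of $Z$ are non-negatively correlated (\cite{FKG,KR}). In particular $R_{ab}\ge0$. The condition holds for Ising ferromagnets with arbitrary couplings, external fields and boundary conditions, and for random-cluster measures with cluster weight at least $1$. It also holds for any law on $\{0,1\}^\Lambda$ proportional to $\exp(\sum_Sc_S\prod_{a\in S}x_a)$ with $c_S\ge0$ whenever $\#S\ge2$. Constant entries are allowed, so upper triangular $Z$ gives adjacency matrices of random graphs.

The first result needs nothing further.

\begin{theorem}\label{t1}
Under the stated assumption,
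\[
\E\|W_N\|\le12\sqrt{\log(2N)}\left(\|\E W_N^2\|^{1/2}+\Var(\one'W_N\one)^{1/4}\right).
\]
In particular, if $K\ge1$ and $\sum_bR_{ab}\le K$ for all $a$, then $\E\|W_N\|\le48\sqrt{KN\log(2N)}$.
\end{theorem}

The main result compares each eigenvalue with its Gaussian counterpart.

\begin{theorem}\label{t2}
In addition to the stated assumption, suppose that for some $0<\delta\le1$ and $K<\infty$,
\begin{equation}\label{eq.decay}
\sum_{b\in\Lambda}(1+|a-b|)^\delta R_{ab}\le K\,,\quad a\in\Lambda\,.
\end{equation}
Then there are $c=c(\delta)>0$ and $C=C(\delta,K)$ such that, for every deterministic symmetric matrix $D$,
\[
\E\max_{1\le m\le N}\big|\lambda_m(D+W_N)-\E\lambda_m(D+G_N)\big|\le CN^{1/2-c}\,.
\]
\end{theorem}

Condition \eqref{eq.decay} holds, for some $\delta$ and $K$ independent of $N$, if $R_{ab}=O(|a-b|^{-s})$ with $s>2$. Since $D$ is arbitrary, the theorem covers gaps in the spectrum, as well as means of order $N^{-1/2}$, where an outlier is about to leave the bulk.

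\begin{theorem}\label{t3}
Let $(Z_{ij}:i,j\in\bbz)$ be a stationary field with mean $\theta>0$ whose restriction to $\Lambda$ satisfies the stated assumption for every $N$. Suppose that $R(i,j)=\Cov(Z_{00},Z_{ij})$ is summable.
\begin{enumerate}[(a)]
\item The convergence \eqref{eq.CHP} holds with
\[
\alpha=\frac1{2\theta}\sum_{i\in\bbz}\big(R(i,0)+R(0,i)\big)\,,\qquad\sigma^2=4\sum_{i,j\in\bbz}R(i,j)\,.
\]
\item Let $\mu$ be the limiting spectral distribution (LSD) of $N^{-1/2}G_N$, and let $\kappa$ be the right endpoint of its support. If $\sum_{i,j}(|i|+|j|)^\delta R(i,j)<\infty$ for some $\delta>0$, then $N^{-1/2}A_N$ has LSD $\mu$, in probability, and
\[
N^{-1/2}\lambda_2(A_N)\prob\kappa\,,\qquad N^{-1/2}\lambda_N(A_N)\prob-\kappa\,.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{t1} has the form of Lata{\l}a's inequality \cite{Lat} for independent entries, with an extra logarithm. The variance of the sum of the entries replaces the sum of their fourth moments. For a random graph whose law satisfies \eqref{eq.FKG} and is vertex-transitive, $\|\E W_N^2\|$ is the variance of a degree. If $v$ is the variance of the number of edges, then $\|\E W_N^2\|\le2v/N$ and $\Var(\one'W_N\one)=4v$. Thus $v=O(N^2)$ alone forces $\E\|W_N\|=O(\sqrt{N\log N})$.
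\end{remark}

\begin{remark}\label{r.sharp}
Theorem \ref{t2} is false for $\delta=0$, even if $R_{ab}=O(|a-b|^{-2})$. Let $N=36n^2$ and divide $\Lambda$ into $n^2$ squares of side $36n=6\sqrt N$. Independently for each square, fill it with ones with probability $n^{-2}$, and otherwise fill it with independent fair bits. The mass function of a square is constant except for a larger value at the top configuration, so \eqref{eq.FKG} holds. For $a\ne b$ one has $R_{ab}\le n^{-2}/4$, and $R_{ab}=0$ if the sites are in different squares. Hence $\sum_bR_{ab}=O(1)$ and $R_{ab}=O(|a-b|^{-2})$.

With probability at least $1-e^{-1}$ some square is full. Testing $W_N$ against the indicators of its rows and of its columns then gives $\|W_N\|\ge(3-o_p(1))\sqrt N$. On the other hand, $\xi$ is the sum of a matrix with i.i.d.\ entries of variance at most $1/4$ and a matrix which is constant on squares and has expected norm $O(\sqrt n)$. So $\E\|G_N\|\le(2+o(1))\sqrt N$.
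\end{remark}

\begin{remark}\label{r.assoc}
In Theorems \ref{t1}, \ref{t2} and \ref{t3}(b), condition \eqref{eq.FKG} cannot be weakened to association. Fix $0<\vep<1/6$. Let $n$ range over the powers of $2$ exceeding a large constant, and put $p_n=n^{-1/3-\vep}$. Take independent Bernoulli variables $u^n_{ij},v^n_{ij}$ with mean $p_n/n$, and define
\[
Z^n_{ij}=\max_{0\le t<2n}u^n_{i,j-t}\cdot\max_{0\le t<2n}v^n_{i-t,j}\,,\qquad Z_{ij}=\max_nZ^n_{ij}\,.
\]
The field $Z$ is stationary with $\theta\le4\sum_np_n^2<1/2$. It is associated, being an increasing function of independent variables. Its covariance kernel is at most the sum of those of the fields $Z^n$. Away from the origin, the kernel of $Z^n$ is at most $8p_n^3$, and it is supported on the two axes within distance $2n$. Hence $\sum_{i,j}(|i|+|j|)^\vep R(i,j)<\infty$.

Now let $N\le n<2N$. Let $S$ be the set of $i\le N$ such that $u^n_{it}=1$ for some $-n<t\le0$, and define a set $T$ of columns from $v^n$ in the same way. Then $Z=1$ on $S\times T$, so $\|W_N\|\ge(1-2\theta)\sqrt{\#S\,\#T}$. With probability tending to $1$, this is at least a constant times $N^{2/3-\vep}$.
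\end{remark}

\section{The proofs}\label{sec:proof}
Six lemmas precede the proofs of the theorems. The subscript $N$ is suppressed where convenient.

It will suffice to treat entries taking finitely many values. For an integer $q\ge1$, let
\[
Z_a^{(q)}=q^{-1}\lfloor qZ_a+\omega_a\rfloor\,,
\]
where the $\omega_a$ are i.i.d.\ uniform on $[0,1)$ and independent of $Z$. The pair $(Z^{(q)},Z)$ has density $p(z)\prod_a(1-q|x_a-z_a|)_+$. This satisfies the lattice condition because $s\mapsto(1-q|s|)_+$ is log-concave. The condition passes to marginals (\cite{KR}), so $Z^{(q)}$ satisfies it. Given $Z$, the entries of $Z^{(q)}-Z$ are independent, centered and bounded by $1/q$. Therefore rounding preserves the means and the covariances of distinct entries, and it increases each variance by at most $q^{-2}$. Moreover, by \cite[Theorem 4.4.5]{Ver},
\begin{equation}\label{eq.round}
\E\|Z^{(q)}-Z\|\le C\sqrt N/q\,.
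\end{equation}

In Lemmas \ref{l1} to \ref{l5}, $Z$ takes values in $\{0,1/q,\ldots,1\}$. Its support $\Omega$ is then a finite distributive lattice, on which increasing functions are non-negatively correlated by the FKG inequality \cite{FKG}. Condition \eqref{eq.FKG} is preserved by conditioning on a sublattice, and by reweighting with a positive function of one coordinate.

Enumerate the sites as $a_1,\ldots,a_{N^2}$ in any order. Let $\E_k$ and $\Cov_k$ denote conditional expectation and covariance given $Z_{a_1},\ldots,Z_{a_k}$, and let $\Delta_k=\E_k-\E_{k-1}$. Following \cite{New83}, for functions $f,g$ on $\Omega$ write $g\ll f$ if both $f+g$ and $f-g$ are increasing, that is,
\[
|g(y)-g(x)|\le f(y)-f(x)\quad\text{whenever }x\le y\,.
\]

\begin{lemma}\label{l1}
If $g\ll f$, then $\E_kg\ll\E_kf$. Furthermore, for all sites $a,b$,
\[
\Cov_k(Z_a,Z_b)\ll\E_kZ_a\quad\text{and}\quad\Cov_k(Z_a,Z_b)\ll\E_kZ_b\,.
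\]
\end{lemma}

\begin{proof}
Fix $x\le y$ in $\Omega$ which differ in at least one of the first $k$ coordinates. Let $\Omega_x$ be the set of configurations agreeing with $x$ in the first $k$ coordinates, and define $\Omega_y$ likewise. Then $\Omega_x\cup\Omega_y$ is a sublattice. The measure
\[
P^*=\tfrac12P(\,\cdot\,|\,\Omega_x)+\tfrac12P(\,\cdot\,|\,\Omega_y)
\]
is obtained by conditioning on this sublattice and reweighting with a function of one coordinate. So it satisfies \eqref{eq.FKG}. Let $\zeta$ equal $-1$ on $\Omega_x$ and $1$ on $\Omega_y$. This function is increasing and $\E^*\zeta=0$. For increasing $f$,
\begin{equation}\label{l1.eq1}
\E_kf(y)-\E_kf(x)=2\Cov^*(f,\zeta)\ge0\,.
\end{equation}
Applying this to $f\pm g$ proves the first claim.

Let a tilde denote centering under $P^*$. The conditional means of $\tilde Z_a$ on $\Omega_x$ and on $\Omega_y$ are negatives of each other, and the same is true for $\tilde Z_b$. Hence
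\begin{equation}\label{l1.eq2}
\Cov_k(Z_a,Z_b)(y)-\Cov_k(Z_a,Z_b)(x)=2\E^*(\tilde Z_a\tilde Z_b\zeta)\,.
\end{equation}
For $0\le s\le1$, let $I_s$ be the indicator of $\{Z_a>s\}$, and write
\[
\E^*(\tilde Z_b\zeta\,|\,I_s)=\Cov^*(Z_b,\zeta\,|\,I_s)+\E^*(\tilde Z_b\,|\,I_s)\,\E^*(\zeta\,|\,I_s)\,.
\]
The first term is non-negative because $\{I_s=0\}$ and $\{I_s=1\}$ are sublattices. The second is non-negative because, by the FKG inequality, both factors are non-negative on $\{I_s=1\}$ and non-positive on $\{I_s=0\}$. Since $|\tilde I_s|\le1$, it follows that
\[
|\E^*(\tilde I_s\tilde Z_b\zeta)|\le\E^*(\tilde Z_b\zeta)=\Cov^*(Z_b,\zeta)\,.
\]
As $\tilde Z_a=\int_0^1\tilde I_s\,ds$, the same bound holds for $|\E^*(\tilde Z_a\tilde Z_b\zeta)|$. Together with \eqref{l1.eq1} and \eqref{l1.eq2}, this gives $\Cov_k(Z_a,Z_b)\ll\E_kZ_b$. The remaining claim follows by symmetry.
\end{proof}

Two consequences will be used repeatedly. Given the first $k-1$ coordinates, $\E_kg$ is a function of $Z_{a_k}$ alone. A covariance of two such functions is half the expected product of their increments between two independent copies of $Z_{a_k}$. Hence $g_1\ll f_1$ and $g_2\ll f_2$ imply
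\begin{equation}\label{eq.dom}
|\E(\Delta_kg_1\,\Delta_kg_2)|\le\E(\Delta_kf_1\,\Delta_kf_2)\,.
\end{equation}
In particular, the numbers $\E(\Delta_kZ_a\,\Delta_kZ_b)$ are non-negative, and their sum over $k$ is $R_{ab}$. Next, an increment of $\E_kZ_a$ has modulus at most $1$, while a non-zero increment of $Z_{a_k}$ has modulus at least $1/q$. Thus
\begin{equation}\label{eq.site}
\E(\Delta_kZ_a)^2\le q\,\E(\Delta_kZ_a\,\Delta_kZ_{a_k})\le qR_{aa_k}\,.
\end{equation}

The next lemma is a version of Theorem \ref{t1} in which each entry may be stopped at its own deterministic time.

\begin{lemma}\label{l2}
Let $t:\Lambda\to\{0,\ldots,N^2\}$, and let $U$ be the matrix with entries $U_a=\E_{t(a)}Z_a-\E Z_a$. Put $s^2=\max(\|\E UU'\|,\|\E U'U\|)$ and $\nu=\Var(\one'U\one)$. Then
\[
\E\|U\|\le6\sqrt{\log(2N)}\,\big(s+\nu^{1/4}\big)\,.
\]
\end{lemma}

\begin{proof}
Each $U_a$ is increasing, and $\Delta_kU_a$ equals $\Delta_kZ_a$ for $k\le t(a)$ and zero otherwise. Define
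\[
V(a,b)=\sum_k\E_{k-1}(\Delta_kU_a\,\Delta_kU_b)\,.
\]
Fix $a,b$, and write $t=t(a)\wedge t(b)$ and $C_k=\Cov_k(Z_a,Z_b)$. The law of total covariance gives $\E_{k-1}(\Delta_kZ_a\,\Delta_kZ_b)=C_{k-1}-\E_{k-1}C_k$, and so
\[
V(a,b)=C_0-C_t+\sum_{k\le t}\Delta_kC_k\,.
\]
Thus $\Delta_kV(a,b)$ vanishes for $k>t$ and equals $\Delta_k(C_k-\E_kC_t)$ for $k\le t$. In the latter case, Lemma \ref{l1} gives both
\[
C_k-\E_kC_t\ll2\E_kU_a\quad\text{and}\quad C_k-\E_kC_t\ll2\E_kU_b\,.
\]
Use the first relation for $V(a,b)$ and the second for $V(c,d)$. Summing \eqref{eq.dom} over $k$ then yields
\begin{equation}\label{l2.eq1}
\big|\Cov\big(V(a,b),V(c,d)\big)\big|\le4\Cov(U_a,U_d)\,,\quad a,b,c,d\in\Lambda\,.
\end{equation}

The matrix $B=\sum_k\E_{k-1}(\Delta_kU\,\Delta_kU')$ has mean $\E UU'$ and entries $B_{il}=\sum_jV(ij,lj)$. By \eqref{l2.eq1},
\begin{align*}
\E\|B-\E B\|_2^2&=\sum_{i,l,j,m}\Cov\big(V(ij,lj),V(im,lm)\big)\\
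&\le4\sum_{i,l,j,m}\Cov(U_{ij},U_{lm})=4\nu\,.
\end{align*}
The same holds with $U'$ in place of $U$. Set
\[
H_k=\begin{pmatrix}0&\Delta_kU\\ \Delta_kU'&0\end{pmatrix},\qquad S_1=\sum_k\E_{k-1}H_k^2\,,\qquad S_2=\sum_kH_k^2\,.
\]
It follows that $\E\|S_1\|\le s^2+\sqrt{8\nu}$.

To bound $S_2$, let $M_k$ be the increment of $\E_kU$ between two conditionally independent copies of $Z_{a_k}$. Its entries have a common sign and modulus at most $1$, so $\|M_k\|_2^2\le|\one'M_k\one|$. By Jensen's inequality,
\[
\E\|\Delta_kU\|_2^4\le\E\|M_k\|_2^4\le\E(\one'M_k\one)^2=2\E(\one'\Delta_kU\one)^2\,.
\]
Orthogonality of martingale differences now gives
\[
\E\|S_2-S_1\|_2^2\le\sum_k\E\|H_k^2\|_2^2\le2\sum_k\E\|\Delta_kU\|_2^4\le4\nu\,.
\]
Consequently,
\begin{equation}\label{l2.eq2}
\E\|S_1+S_2\|\le2s^2+8\sqrt\nu\,.
\end{equation}

Finally, $e^{x-x^2}\le1+x+x^2$ for all real $x$. For $\beta>0$, this implies
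\[
\log\E_{k-1}\exp(\beta H_k-\beta^2H_k^2)\preceq\beta^2\E_{k-1}H_k^2
\]
in the positive semidefinite order. By Lieb's theorem, $\E\Tr e^{M+X}\le\Tr e^{M+\log\E e^X}$ for symmetric matrices $M$ (fixed) and $X$ (random); see \cite{Tropp}. Applying this conditionally for $k=N^2,\ldots,1$ gives
\[
\E\Tr\exp\Big(\beta\sum_kH_k-\beta^2(S_1+S_2)\Big)\le2N\,.
\]
The largest eigenvalue of $\sum_kH_k$ is $\|U\|$. Hence, by Jensen's inequality,
\[
\E\|U\|\le\beta^{-1}\log(2N)+\beta\,\E\|S_1+S_2\|\,.
\]
Optimizing over $\beta$ and using \eqref{l2.eq2} completes the proof.
\end{proof}

The next three lemmas prepare for Theorem \ref{t2}. In them \eqref{eq.decay} is assumed, $C$ denotes constants depending only on $\delta$ and $K$, and $N$ is large in terms of $\delta$ and $K$. Put
\begin{equation}\label{eq.param}
L=\lceil N^{\delta^2/400}\rceil\,,\qquad q=\lceil L^{\delta/4}\rceil\,,\qquad\eta=L^{-\delta^2/24}\,.
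\end{equation}
Partition $\Lambda$ into \emph{tiles} according to the values of $\lfloor(i+j)/L\rfloor$ and $\lfloor(i-j)/L\rfloor$. A tile has at most $L^2$ sites, and it meets at most $L$ rows and $L$ columns. By a \emph{line} is meant a row or a column of $\Lambda$. The tiles are tilted so that no line runs along their boundaries.

Enumerate the sites tile by tile. Let $Q(a)$ be the tile containing $a$, and let $t(a)$ be the number of sites in the tiles preceding $Q(a)$. Then $Z-\E Z=U+Y$, where
\[
U_a=\E_{t(a)}Z_a-\E Z_a\,,\qquad Y_a=Z_a-\E_{t(a)}Z_a\,.
\]
Define also, for $b\in Q(a)$, $\Sigma_{ab}=\Cov_{t(a)}(Z_a,Z_b)$, and
\[
d_a=\sum_{b\in Q(a)}|\Sigma_{ab}-R_{ab}|\,,\qquad\tau_a=\sum_{b\notin Q(a)}R_{ab}\,.
\]

\begin{lemma}\label{l3}
With the maxima taken over all lines $\ell$,
\[
\max_\ell\sum_{a\in\ell}\tau_a\le C\eta N\,,\qquad\E\max_\ell\sum_{a\in\ell}d_a\le C\eta N\,.
\]
Furthermore, $\E\|U\|\le C\eta^{1/4}\sqrt{N\log N}$.
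\end{lemma}

\begin{proof}
If $a=(i,j)$ and both $i+j$ and $i-j$ are farther than $\sqrt L$ from $L\bbz$, then $\tau_a\le KL^{-\delta/2}$ by \eqref{eq.decay}. A line contains at most $CN/\sqrt L$ other sites, and $\tau_a\le K$ always. Hence $\sum_{a\in\ell}\tau_a\le CL^{-\delta/2}N$, which gives the first claim. By Jensen's inequality it also gives
\begin{equation}\label{l3.eq1}
\sum_{a\in\ell}(q\tau_a)^{\delta/6}\le C\eta N\,.
\end{equation}
Splitting the sum at distance $s^{-1/3}$ when $s\le1$, and using \eqref{eq.decay}, shows that
\begin{equation}\label{l3.eq2}
\sum_b\min(R_{ab},s)\le Cs^{\delta/3}\,,\quad s\ge0\,.
\end{equation}

By \eqref{eq.site}, $\Var(U_a)\le q\tau_a$. Also, $\Cov(U_a,U_b)$ is a partial sum of the non-negative numbers $\E(\Delta_kZ_a\,\Delta_kZ_b)$. Therefore
\begin{equation}\label{l3.eq3}
0\le\Cov(U_a,U_b)\le\min\big(R_{ab},\sqrt{q\tau_a}\big)\,.
\end{equation}
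By \eqref{l3.eq1}--\eqref{l3.eq3}, $\sum_{a\in\ell}\sum_b\Cov(U_a,U_b)\le C\eta N$ for every line. The norm of a symmetric matrix is at most its largest absolute row sum. So in Lemma \ref{l2}, $s^2\le C\eta N$ and $\nu\le C\eta N^2$. This proves the bound on $\E\|U\|$.

It remains to treat $d_a$. The variable $\Sigma_{ab}$ is non-negative with mean $R_{ab}-\Cov(U_a,U_b)$. By Lemma \ref{l1}, $\Sigma_{ab}\ll U_a$, and so $\Var(\Sigma_{ab})\le q\tau_a$. It follows that
\[
\E|\Sigma_{ab}-R_{ab}|\le2\min\big(R_{ab},\sqrt{q\tau_a}\big)\,,
\]
and hence $\sum_{a\in\ell}\E d_a\le C\eta N$. It also follows that $0\le d_a\le L^2$ and $d_a\ll L^2U_a$.

Let $n=N^{1/4}$, and write
\[
\sum_{a\in\ell}(d_a-\E d_a)=M_\ell+\sum_{a\in\ell}F_a\,,\qquad F_a=\sum_{k:\,|a_k-a|>n}\Delta_kd_a\,.
\]
Then $M_\ell$ is a sum of at most $3nN$ martingale differences, each bounded by $3nL^2$. Azuma's inequality gives
\[
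\E\max_\ell|M_\ell|\le CL^2\sqrt{n^3N\log N}\le C\eta N\,.
\]
For the second part, \eqref{eq.dom}, the Cauchy--Schwarz inequality and \eqref{eq.site} give
\begin{align*}
|\E(F_aF_b)|&\le L^4\sum_{k:\,|a_k-a|>n}\E(\Delta_kZ_a\,\Delta_kZ_b)\\
&\le L^4\min\Big(R_{ab},\sqrt{qKn^{-\delta}}\Big)\,.
\end{align*}
Since $q\le Cn^{\delta/2}$, \eqref{l3.eq2} shows that $\E(\sum_{a\in\ell}F_a)^2\le CL^4N^{1-\delta^2/48}$. Summing over the $2N$ lines and taking the square root yields
\[
\E\max_\ell\Big|\sum_{a\in\ell}F_a\Big|\le CL^2N^{1-\delta^2/96}\le C\eta N\,,
\]
where the last step uses $\eta^{-1}\le L$ and $L^3\le CN^{3\delta^2/400}$.
\end{proof}

The conditional covariances $\Sigma_{ab}$ are random, and they match $R_{ab}$ only on average along lines. The test function below is built so that the resulting errors can be absorbed by a small diagonal shift of its argument. Let $\partial_M$ denote the derivative in the direction of a symmetric matrix $M$. For $I\subset\{1,\ldots,N\}$, let $\Pi_I$ be the projection onto the coordinates in $I$.

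\begin{lemma}\label{l4}
Let $1\le m\le N$, $x\in\bbr$, $h>0$ and $\rho=h^{-1}\log^2N$. There is a smooth function $\Phi$ from the symmetric matrices to $[0,1]$ with the following properties.
\begin{enumerate}[(i)]
\item $\Phi(H)\ge1/2$ if $\lambda_m(H)\ge x+h$, and $\Phi(H)\le N^{-3}$ if $\lambda_m(H)\le x-h$.
\item For every $I$, $\partial_{\Pi_I}\Phi\ge0$. If $1\le r\le3$ and $M_1,\ldots,M_r$ are symmetric and supported on $I\times I$, then, with an absolute constant $C$,
\[
|\partial_{M_1}\cdots\partial_{M_r}\Phi|\le C(\rho\,\#I)^{r-1}\|M_1\|_2\cdots\|M_r\|_2\,\partial_{\Pi_I}\Phi\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(y)=(1+e^{-y})^{-1}$, $\beta=h^{-1}\log(8N)$ and $\gamma=8\log N$. Define
\[
T(H)=\Tr f(\beta(H-x))\,,\qquad\Phi(H)=f\big(\gamma(T(H)-m+\tfrac12)\big)\,.
\]
If $\lambda_m\ge x+h$ then $T\ge m-1/8$, and if $\lambda_m\le x-h$ then $T\le m-7/8$. This gives (i).

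The function $g=f'$ is positive, with $|g'|\le g$ and $|g''|\le g$. Its divided differences therefore satisfy
\[
|g[y_1,\ldots,y_r]|\le C\big(g(y_1)+\dots+g(y_r)\big)\,,\quad r\le3\,.
\]
Indeed, if the points lie within distance $1$ of each other, this follows from the mean value theorem. Otherwise it follows from the recursion for divided differences, applied to the two extreme points.

Work in an eigenbasis of $H$, and put $y_i=\beta(\lambda_i(H)-x)$. The derivatives of $T$ are
\begin{gather*}
\partial_MT=\beta\sum_ig(y_i)M_{ii}\,,\qquad\partial_M^2T=\beta^2\sum_{i,j}g[y_i,y_j]M_{ij}^2\,,\\
\partial_M^3T=2\beta^3\sum_{i,j,l}g[y_i,y_j,y_l]M_{ij}M_{jl}M_{li}\,.
\end{gather*}
Let $w=\partial_{\Pi_I}T$, so that $0\le w\le\beta\,\#I$. If $M=\Pi_IM\Pi_I$, then $|M_{ii}|\le\|M\|(\Pi_I)_{ii}$ and $(M^2)_{ii}\le\|M\|^2(\Pi_I)_{ii}$. Also $\sum_{j,l}|M_{ij}M_{jl}M_{li}|\le\|M\|_2(M^2)_{ii}$. Hence
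\[
|\partial_M^rT|\le C\beta^{r-1}\|M\|_2^r\,w\,,\quad r\le3\,.
\]
Now $\partial_{\Pi_I}\Phi=\gamma\,g(\gamma(T-m+\frac12))\,w$ and $\beta\gamma\le C\rho$. The chain rule gives (ii) when $M_1=\dots=M_r$, and polarization gives the general case.
\end{proof}

\begin{lemma}\label{l5}
For every deterministic symmetric matrix $D$,
\[
\E\max_m\big|\lambda_m(D+Y+Y')-\E\lambda_m(D+G)\big|\le C\eta^{1/3}\sqrt N\,.
\]
\end{lemma}

\begin{proof}
Take $h=\eta^{1/3}\sqrt N$ in Lemma \ref{l4}, so that $\rho L^4\le1$, and let $\Phi$ be any of the functions given there. Let $e_1,\ldots,e_N$ be the standard basis. For $a=(i,j)$, put $J_a=e_ie_j'+e_je_i'$ and $\Pi_a=e_ie_i'+e_je_j'$. By Lemma \ref{l4}(ii), there is an absolute constant $C_0$ such that for every symmetric array $(c_{ab})$,
\begin{equation}\label{l5.eq1}
\Big|\sum_{a,b}c_{ab}\,\partial_{J_a}\partial_{J_b}\Phi\Big|\le C_0\rho\sum_a\Big(\sum_b|c_{ab}|\Big)\partial_{\Pi_a}\Phi\,.
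\end{equation}

For a tile $Q$, let $I$ be the set of its row and column indices, so that $\#I\le2L$. Define
\[
Y_Q=\sum_{a\in Q}Y_aJ_a\,,\qquad\Gamma_Q=C_0\rho\sum_{a\in Q}d_a\Pi_a+\rho^2L^6\,\Pi_I\,.
\]
Let $G_Q$ have the law of $\sum_{a\in Q}\xi_aJ_a$, these matrices being independent of each other and of $Z$. Write $\hat Y=Y+Y'=\sum_QY_Q$, $G^0=\sum_QG_Q$, $\Gamma=\sum_Q\Gamma_Q$ and $\Gamma^*=C_0\rho\sum_a\tau_a\Pi_a$. The main step is to show that
\begin{equation}\label{l5.eq2}
\E\Phi(D+\hat Y-\Gamma)\le\E\Phi(D+G^0)\le\E\Phi(D+G+\Gamma^*)\,.
\end{equation}

For the first inequality, fix $Q$ and let
\[
H=D+\sum_{Q_1\text{ before }Q}(Y_{Q_1}-\Gamma_{Q_1})+\sum_{Q_1\text{ after }Q}G_{Q_1}\,.
\]
Condition on the entries of $Z$ in the earlier tiles and on the Gaussian matrices of the later tiles. Then $H$ and $\Gamma_Q$ are fixed, and $(Y_a:a\in Q)$ is centered with covariances $\Sigma_{ab}$.

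Let $M$ be symmetric and supported on $I\times I$. Lemma \ref{l4}(ii) gives $|\partial_M\partial_{\Pi_I}\Phi|\le C\rho L^{3/2}\|M\|_2\,\partial_{\Pi_I}\Phi$. By Gronwall's inequality, the remainder in the second order Taylor expansion of $\Phi(H+M)$ about $H$ is therefore at most
\[
C\rho^2L^2\|M\|_2^3\exp\big(C\rho L^{3/2}\|M\|_2\big)\,\partial_{\Pi_I}\Phi(H)\,.
\]
Now $\|Y_Q\|_2\le2L$ and $\|\Gamma_Q\|_2\le C\rho L^4$. Also $\E\exp(\|G_Q\|_2^2/(CL^2))\le2$ by Jensen's inequality. So for $M=Y_Q-\Gamma_Q$ and for $M=G_Q$, the conditional expectation of the remainder has modulus at most $C\rho^2L^5\partial_{\Pi_I}\Phi(H)$. The same bound holds for $|\partial_{\Gamma_Q}^2\Phi(H)|$, because $\rho^3L^9\le\rho^2L^5$. Hence the conditional expectation of $\Phi(H+Y_Q-\Gamma_Q)-\Phi(H+G_Q)$ is at most
\[
-\partial_{\Gamma_Q}\Phi+\frac12\sum_{a,b\in Q}(\Sigma_{ab}-R_{ab})\,\partial_{J_a}\partial_{J_b}\Phi+C\rho^2L^5\,\partial_{\Pi_I}\Phi\,,
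\]
evaluated at $H$. By \eqref{l5.eq1} and the definition of $\Gamma_Q$, this is non-positive once $L\ge C$. Summing over the tiles proves the first inequality in \eqref{l5.eq2}.

For the second, take $G$ independent of $G^0$, and let $H_s=D+\sqrt s\,G+\sqrt{1-s}\,G^0+s\Gamma^*$. Gaussian integration by parts and \eqref{l5.eq1} give, for $0<s<1$,
\[
\frac d{ds}\E\Phi(H_s)=\E\Big[\frac12\sum_a\sum_{b\notin Q(a)}R_{ab}\,\partial_{J_a}\partial_{J_b}\Phi(H_s)+\partial_{\Gamma^*}\Phi(H_s)\Big]\ge0\,.
\]
This establishes \eqref{l5.eq2}.

The matrices $\Gamma$ and $\Gamma^*$ are diagonal and do not depend on $m$, $x$ or $D$. An index belongs to the set $I$ of at most $2N$ tiles. By Lemma \ref{l3},
\[
\E\|\Gamma\|+\|\Gamma^*\|\le C\rho\eta N+2N\rho^2L^6\le h
\]
for large $N$, since $\rho\eta N/h=\eta^{1/3}\log^2N$ and $N\rho^2L^6\le L^7\log^4N$.

Let $\bar\lambda_m=\E\lambda_m(D+G)$. The covariance matrix $(R_{ab})$ has norm at most $K$, so $\lambda_m(D+G)$ is a $2\sqrt K$-Lipschitz function of a standard Gaussian vector. Thus
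\begin{equation}\label{l5.eq3}
P\big(|\lambda_m(D+G)-\bar\lambda_m|>u\big)\le2e^{-u^2/(8K)}\,,\quad u>0\,.
\end{equation}
Choose $x=\bar\lambda_m+3h$. By \eqref{l5.eq3} and Lemma \ref{l4}(i), the last expectation in \eqref{l5.eq2} is at most $2N^{-3}$. Therefore
\[
P\big(\lambda_m(D+\hat Y-\Gamma)\ge\bar\lambda_m+4h\big)\le4N^{-3}\,.
\]
So with probability at least $1-4N^{-2}$, $\lambda_m(D+\hat Y)\le\bar\lambda_m+4h+\|\Gamma\|$ for all $m$. The same argument applies to $-D$ and $-\hat Y$, and since $G$ and $-G$ have the same law, it gives the matching lower bound. On the exceptional event, use $|\lambda_m(D+\hat Y)-\bar\lambda_m|\le\|\hat Y\|+\E\|G\|\le CN$. Taking expectations completes the proof.
\end{proof}

The last lemma concerns only the Gaussian model, and is a consequence of known results. In the stationary case with summable $R$, the LSD $\mu$ of $N^{-1/2}G_N$ exists and has compact support by \cite{CHS}. It is symmetric because $G_N$ and $-G_N$ have the same law.

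\begin{lemma}\label{l6}
In the stationary case with summable $R$, $N^{-1/2}\|G_N\|\prob\kappa$.
\end{lemma}

\begin{proof}
The lower bound follows from the existence of the LSD. For the upper bound, fix $\vep>0$. The spectral density is continuous, so its square root is a uniform limit of trigonometric polynomials. The Gaussian field is therefore the sum of a finite moving average of i.i.d.\ standard normals and a Gaussian field whose covariance operator has norm at most $\vep^2$. Let $G_N^\vep$ be the matrix built from the moving average, and let $\kappa_\vep$ be the right endpoint of the support of its LSD. The net argument of \cite[Lemma 3.1]{CHP} gives $\|G_N-G_N^\vep\|\le C\vep\sqrt N$ with probability tending to $1$, where $C$ is absolute. By Weyl's inequality, $\kappa_\vep\le\kappa+C\vep$.

For a suitable $n=N+O(1)$, $G_N^\vep$ has the law of a principal submatrix of $B+B'$, where $B=\sum_{u,v}c_{uv}S^u\Xi S^{-v}$. Here the sum is finite, $S$ is the cyclic shift of order $n$, and $\Xi$ has i.i.d.\ standard normal entries. The two matrices have the same LSD after scaling.

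By \cite[Section 4.2]{FSW}, a normalized GOE matrix and a strongly convergent family of deterministic matrices converge strongly together. This implies that the norm of any self-adjoint polynomial in them converges to the largest modulus in the support of its LSD. The shift $S$ converges strongly to a Haar unitary, and $\Xi$ is an off-diagonal block of a GOE matrix of order $2n$. Apply the theorem with the tensor products of $S$ and of the identity with the $2\times2$ matrix units. It gives $n^{-1/2}\|B+B'\|\prob\kappa_\vep$. Hence $N^{-1/2}\|G_N\|\le\kappa+2C\vep+o_p(1)$, and $\vep$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By letting $q\to\infty$ with $N$ fixed, it suffices to treat $Z^{(q)}$. Apply Lemma \ref{l2} with $t\equiv N^2$, so that $W=U+U'$ and $4\nu=\Var(\one'W\one)$. The four matrices on the right of
\[
\E W^2=\E UU'+\E U'U+\E UU+\E U'U'
\]
have non-negative entries. Hence $s^2\le\|\E W^2\|$, and the inequality follows from $\|W\|\le2\|U\|$. If $\sum_bR_{ab}\le K$ for all $a$, then each row sum of $\E W^2$ is at most $4KN$, and $\Var(\one'W\one)\le4KN^2$. This gives the second claim.
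\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The left hand side is at most $\E\|W\|+\E\|G\|\le CN$, so $N$ may be assumed large. Let $q$ be as in \eqref{eq.param}. The array $Z^{(q)}$ satisfies \eqref{eq.decay} with $K+1$ in place of $K$. By \eqref{eq.round}, replacing $Z$ with $Z^{(q)}$ changes $W$ by a matrix of expected norm at most $C\sqrt N/q$. The same is true of $G$, since the replacement adds to $\xi$ independent normal variables of variance at most $q^{-2}$.

For the rounded array, $W=(Y+Y')+(U+U')$. Weyl's inequality and Lemmas \ref{l3} and \ref{l5} bound the left hand side by
\[
C\sqrt N\left(q^{-1}+\eta^{1/3}+\eta^{1/4}\sqrt{\log N}\right).
\]
By \eqref{eq.param}, this is at most $CN^{1/2-c}$ with $c=\delta^4/40000$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
(a) Theorem \ref{t1} gives $\|W\|=O_p(\sqrt{N\log N})$, so $\lambda_1=\lambda_1(A_N)$ satisfies $N^{-1}\lambda_1\prob2\theta$. The expansion used in \cite{CHP} now applies. On the event $\|W\|\le N\theta/2$, the eigenvalue equation for $A_N=2\theta\one\one'+W$ reads $\lambda_1=2\theta\sum_{n\ge0}\lambda_1^{-n}\one'W^n\one$. Thus
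\begin{equation}\label{t3.eq1}
\lambda_1-2N\theta=2\theta\lambda_1^{-1}\one'W\one+2\theta\lambda_1^{-2}\one'W^2\one+O_p\big(N^{-2}\|W\|^3\big)\,,
\end{equation}
and the last term tends to zero in probability.

Newman's theorem \cite{New80} states that the centered and normalized block sums of a stationary associated field on $\bbz^d$ with summable covariance are asymptotically normal, with variance equal to the sum of the covariances. For $d=2$ it gives $N^{-1}\one'W\one\Rightarrow N(0,\sigma^2)$.

Next, $N^{-2}\one'W^2\one=N^{-1}\sum_iT_i^2$, where $T_i=N^{-1/2}(W\one)_i$. Its mean converges to $2\alpha\theta$ by the computation in \cite[Lemma 3.3]{CHP}, which for the mean uses only covariances. Each $T_i$ is the sum of a normalized row sum and a normalized column sum of $Z-\E Z$. By Newman's theorem for $d=1$, each of these converges in law, together with its second moment. So the $T_i^2$ are uniformly integrable over $i$ and $N$.

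For $M>0$, put $g=\sum_i\min(T_i^2,M^2)$ and $f=2M\sum_iT_i$. Both $f+g$ and $f-g$ are increasing, so association gives
\[
\Var(g)\le\Var(f)=4M^2N^{-1}\Var(\one'W\one)=O(M^2N)\,.
\]
Letting $N\to\infty$ and then $M\to\infty$ shows that $N^{-2}\one'W^2\one\prob2\alpha\theta$. Substituting the two limits in \eqref{t3.eq1} proves (a).

(b) Theorem \ref{t2} and the Gaussian bound \eqref{l5.eq3}, both with $D=0$, show that
\[
\max_m|\lambda_m(W)-\lambda_m(G)|=o_p\big(\sqrt N\big)
\]
under any coupling. Hence $N^{-1/2}W$ has LSD $\mu$. By Lemma \ref{l6}, its two largest eigenvalues converge in probability to $\kappa$, and its two smallest to $-\kappa$. Since $A_N-W$ is positive semidefinite of rank one, $\lambda_m(W)\le\lambda_m(A_N)\le\lambda_{m-1}(W)$ for $m\ge2$. This proves (b).
\end{proof}

\begin{remark}
Two questions are not settled here. The first is whether the factor $\sqrt{\log(2N)}$ can be removed from Theorem \ref{t1}, as it can for independent entries by \cite{Lat}. The second is whether Theorem \ref{t3}(b) holds under summability alone. The example in Remark \ref{r.sharp} is not stationary, so it does not exclude this.
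\end{remark}

\begin{thebibliography}{99}

\bibitem{AC} A. Adhikari and Z. Che. Edge universality of correlated Gaussians. \emph{Electron. J. Probab.} 24, 2019.

\bibitem{AEKS} J. Alt, L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder. Correlated random matrices: band rigidity and edge universality. \emph{Ann. Probab.} 48, 2020.

\bibitem{BY} Z. D. Bai and Y. Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. \emph{Ann. Probab.} 16, 1988.

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.

\bibitem{BaMuPa} D. Banerjee, S. S. Mukherjee and D. Pal. Edge spectra of Gaussian random symmetric matrices with correlated entries. arXiv:2409.11381.

\bibitem{BDM} M. Banna, I.-M. Dabo and F. Merlev\`ede. Spectral universality for matrices with non-linear correlated entries. arXiv:2609.39793.

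\bibitem{BMP} M. Banna, F. Merlev\`ede and M. Peligrad. On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. \emph{Stochastic Process. Appl.} 125, 2015.

\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.

\bibitem{CHP} A. Chakrabarty, R. S. Hazra and M. Podder. Largest eigenvalue of positive mean Gaussian matrices. arXiv preprint, September 2024.

\bibitem{CHS} A. Chakrabarty, R. S. Hazra and D. Sarkar. From random matrices to long range dependence. \emph{Random Matrices Theory Appl.} 5, 2016.

\bibitem{Chat} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2006.

\bibitem{EKS} L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder. Random matrices with slow correlation decay. \emph{Forum Math. Sigma} 7, 2019.

\bibitem{FSW} Z. Fan, Y. Sun and Z. Wang. Principal components in linear mixed models with general bulk. \emph{Ann. Statist.} 49, 2021. arXiv:1903.09592.

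\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22, 1971.

\bibitem{FK} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1, 1981.

\bibitem{HRMS} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surv.} 17, 2020.

\bibitem{KR} S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J. Multivariate Anal.} 10, 1980.

\bibitem{KKS} T. Kaufman, R. Kyng and F. Sold\`a. Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2022.

\bibitem{Lat} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 2005.

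\bibitem{Leb} J. L. Lebowitz. Bounds on the correlations and analyticity properties of ferromagnetic Ising spin systems. \emph{Comm. Math. Phys.} 28, 1972.

\bibitem{New80} C. M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 1980.

\bibitem{New83} C. M. Newman. A general central limit theorem for FKG systems. \emph{Comm. Math. Phys.} 91, 1983.

\bibitem{Reker} J. Reker. On the operator norm of a Hermitian random matrix with correlated entries. arXiv:2103.03906.

\bibitem{Sch} R. H. Schonmann. Second order large deviation estimates for ferromagnetic systems in the phase coexistence region. \emph{Comm. Math. Phys.} 112, 1987.

\bibitem{Tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 2011.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
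\end{document}
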